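# THE COST OF M-STATIONARITY: A TRADE-OFF FOR PAIRWISE ANALYTIC RELAXATIONS OF COMPLEMENTARITY CONSTRAINTS, AND A RELAXATION THAT ESCAPES IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation methods replace a mathematical program with equilibrium constraints (MPEC) by a sequence of nonlinear programs. Kanzow and Schwartz discovered that inexact solution of these programs reverses the ranking of the methods: two methods with M-stationary limits fall back to weak stationarity, whereas the method of Scholtes keeps its C-stationary limits. We ask whether this reversal is forced. We consider relaxations that replace every complementarity pair by the same finite system of inequalities, without auxiliary variables, where this system satisfies the Guignard constraint qualification. For real analytic inequalities the answer is yes. Every such relaxation that guarantees M-stationarity for exact KKT points loses C-stationarity for approximate ones, however small the tolerances are. If strictly feasible points are dense, then even exact local minimizers of the logarithmic barrier function produce the spurious limits. Without analyticity the answer is no. We describe the L-shaped relaxation by a $C^2$ function that is analytic except at one point. Its KKT points have M-stationary limits under MPEC-CPLD. For tolerances and barrier parameters of smaller order than the relaxation parameter, its approximate KKT points have C-stationary limits under MPEC-MFCQ, and its barrier minimizers have M-stationary limits under MPEC-LICQ and $C^2$ data.

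**Key Words:** Mathematical programs with complementarity constraints; Inexact relaxation methods; M-stationarity; C-stationarity; Logarithmic barrier; NCP functions.

## 1 Introduction

A *mathematical program with complementarity (or equilibrium) constraints*, or MPEC, is a problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad (G_i(x),H_i(x))\in L\quad (i=1,\dots,q),\tag{1}$$

where $L:=\{(a,b)\mid a\ge0,\ b\ge0,\ ab=0\}$ and the functions $f,G_i,H_i:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable. A relaxation method replaces $L$ by a nearby set that depends on a parameter $t>0$, passes the resulting nonlinear program (NLP) to a standard solver, and lets $t\downarrow0$.

A solver returns only approximate KKT points. Kanzow and Schwartz [10, 11] determined the effect of this on five methods. Under suitable constraint qualifications and for sufficiently small tolerances, the limits have the following types of stationarity.

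| Relaxation | Exact KKT points | Approximate KKT points |
|---|---|---|
| Scholtes [14], Lin and Fukushima [13] | C | C |
| Steffensen and Ulbrich [15] | C | weak |
| Kadrani et al. [8], Kanzow and Schwartz [9] | M | weak |

The row (M, C) is missing. This suggests the question of the present paper: *must a relaxation that is better than that of Scholtes for exact solutions be worse for inexact ones?*

We study relaxations that act on each pair $(G_i,H_i)$ through the same finite system of inequalities in two variables. We require this system to satisfy the Guignard constraint qualification, since otherwise a statement about exact KKT points may be vacuous. The answer then depends on the class of functions that is allowed.

- For polynomial and real analytic inequalities, the reversal is forced (Theorem 4.1). It suffices that the relaxation improves on that of Scholtes for a single linear objective, in the sense of Definition 2.4.
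- If, in addition, the strictly feasible points are dense, the loss is complete. On any MPEC, every strict local minimizer of the tightened NLP that satisfies MPEC-LICQ is a limit of approximate KKT points, whatever the signs of its biactive multipliers. On a model problem in two variables, limits that are not C-stationary even arise from exact local minimizers of the barrier function.
- For $C^2$ inequalities, the reversal can be avoided. We give a new formula for the L-shaped set of [9] that realizes the row (M, C), and whose barrier minimizers have M-stationary limits under MPEC-LICQ and $C^2$ data (Theorems 6.2–6.4). The tolerance and the barrier parameter have to be $o(t)$.

The negative results in [11] are counterexamples for particular formulas. Later work introduced further relaxations with M-stationary exact limits [4]. It also recovered stronger conclusions by changing the notion of an approximate solution, either through a more demanding test [3] or through sequential optimality conditions tailored to MPECs [1]. Closest to our positive result is the work of Lämmel and Shikhman [12]. They point to the re-entrant corner and the degeneracy of the L-shaped relaxation, and describe the same set by a nonsmooth max-type constraint. They obtain M-stationary limits of M-stationary points of these disjunctive subproblems, and C-stationary limits for a tailored notion of approximate C-stationarity. The idea of keeping the set and changing its description is therefore already in [12]. In our construction the subproblems remain smooth NLPs, and the termination test remains that of [11]. We know of no earlier result showing that an exact convergence property forces an inexact failure.

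Section 2 collects the definitions. Section 3 shows that an improvement on the relaxation of Scholtes requires a re-entrant corner, and Section 4 derives the trade-off from it. Section 5 treats the usual, non-analytic description of the L-shaped set, and Section 6 the new one. Section 7 contains final remarks.

Regarding notation, inequalities between vectors hold componentwise and $\|\cdot\|$ is the Euclidean norm. A *sector* is a closed convex cone $K=\operatorname{cone}(u_1,u_2)\subset\mathbb R^2$ with linearly independent $u_1,u_2$. A vector $\zeta$ is *positive on* $K$ if $\zeta^Tu_1>0$ and $\zeta^Tu_2>0$. For positive sequences, $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ and $\beta_k/\alpha_k$ are bounded.

## 2 Preliminaries

### 2.1 Nonlinear Programs

Consider the problem of minimizing $f$ subject to $g\le0$ and $h=0$, with $C^1$ data. We use the termination test of [11, Definition 2.1].

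**Definition 2.1** A point $x$ is *$\varepsilon$-stationary* if there are multipliers $\lambda,\mu$ such that

$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)\Big\|_\infty\le\varepsilon$$

and $g_i(x)\le\varepsilon$, $\lambda_i\ge-\varepsilon$, $|\lambda_ig_i(x)|\le\varepsilon$, $|h_i(x)|\le\varepsilon$ for all $i$. For $\varepsilon=0$, we call $x$ a *KKT point*.

We need three standard facts.

First, every neighborhood of a local minimizer contains $\varepsilon$-stationary points for every $\varepsilon>0$, without any constraint qualification. This follows from the necessity of the complementary approximate KKT condition [2].

Second, let $T$ be the Bouligand tangent cone of the feasible set at $x$, and $T^\circ$ its polar cone. If the *Guignard constraint qualification* (GCQ) holds at $x$, then $x$ is a KKT point if and only if $-\nabla f(x)\in T^\circ$.

Third, the *barrier problem* with parameter $\tau>0$ is to minimize $f-\tau\sum_i\log(-g_i)$ subject to $g<0$ and $h=0$. A local minimizer at which the $\nabla h_i$ are linearly independent is $\tau$-stationary, with $\lambda_i=\tau/|g_i(x)|$.

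### 2.2 Stationarity and Constraint Qualifications for MPECs

Let $x^*$ be feasible for (1). We write $I_g$ for the set of active inequalities. The sets $I_{0+}$, $I_{+0}$ and $I_{00}$ contain the indices $i$ for which only $G_i$, only $H_i$, and both functions vanish at $x^*$, respectively.

**Definition 2.2** The point $x^*$ is *weakly stationary* if

$$\nabla f(x^*)+\sum_i\lambda_i\nabla g_i(x^*)+\sum_i\mu_i\nabla h_i(x^*)-\sum_i\gamma_i\nabla G_i(x^*)-\sum_i\nu_i\nabla H_i(x^*)=0$$

for some multipliers with $\lambda\ge0$, $\lambda_i=0$ $(i\notin I_g)$, $\gamma_i=0$ $(i\in I_{+0})$ and $\nu_i=0$ $(i\in I_{0+})$. It is *C-stationary* if the multipliers can be chosen with $\gamma_i\nu_i\ge0$ for all $i\in I_{00}$. It is *M-stationary* if they can be chosen with $\gamma_i\nu_i=0$ or $\gamma_i,\nu_i>0$ for each $i\in I_{00}$.

The *active functions* at $x^*$ are $g_i$ $(i\in I_g)$, all $h_i$, $G_i$ $(i\in I_{0+}\cup I_{00})$ and $H_i$ $(i\in I_{+0}\cup I_{00})$. The constraint qualifications we use are as follows.

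- *MPEC-LICQ:* the gradients of the active functions at $x^*$ are linearly independent.
- *MPEC-MFCQ:* these gradients have no nontrivial vanishing linear combination in which the coefficients of the $\nabla g_i$ are nonnegative.
- *MPEC-CPLD:* every subfamily that has such a combination at $x^*$ remains linearly dependent near $x^*$.

Each of these implies the next. The *tightened NLP* at $x^*$ is to minimize $f$ subject to $g\le0$, $h=0$, $G_i=0$ $(i\in I_{0+}\cup I_{00})$ and $H_i=0$ $(i\in I_{+0}\cup I_{00})$.

### 2.3 Relaxation Schemes

**Definition 2.3** A *scheme* is a sequence of $C^1$ maps $c^k:\mathbb R^2\to\mathbb R^{N_k}$ such that the sets $R_k:=\{z\mid c^k(z)\le0\}$ satisfy:

- (R1) every accumulation point of a sequence $z^k\in R_k$ lies in $L$;
- (R2) every compact subset of $L\setminus\{0\}$ is contained in $R_k$ for all large $k$.

Its subproblems are

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad c^k(G_i(x),H_i(x))\le0\quad(i=1,\dots,q).\tag{NLP$_k$}$$

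The scheme *satisfies GCQ* if each system $c^k\le0$ does so at every point of $R_k$. It is *solid* if $\{z\mid c^k(z)<0\}$ is dense in $R_k$ for each $k$. It is *of finite type* if, whenever $z\in R_k$ and $c^k_j(z)=0$, there is a nonzero homogeneous polynomial $P$ of some degree $\kappa\ge1$ with

$$c_j^k(z+w)=P(w)+o(\|w\|^\kappa).\tag{2}$$

Condition (2) holds for every real analytic function that is not identically zero. It also holds wherever the gradient is nonzero. No bound on the degrees or on $N_k$ is imposed.

For $t=t_k\downarrow0$, the five methods in the table are schemes. All except the one from [9] are of finite type.

To compare schemes, we use the model problem

$$\min f(z)\quad\text{s.t.}\quad z\in L.\tag{3}$$

Here the origin satisfies MPEC-LICQ and is weakly stationary, with unique multipliers $(\gamma,\nu)=\nabla f(0)$.

**Definition 2.4** A scheme *rejects* $\xi\in\mathbb R^2$ if some fixed neighborhood of the origin contains, for all large $k$, no KKT point of $\min\{\xi^Tz\mid c^k(z)\le0\}$. It is *selective* if it rejects every $\xi$ with $\xi_1\xi_2<0$ and at least one $\xi<0$.

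If all accumulation points of KKT points that satisfy MPEC-LICQ are M-stationary, then the scheme is selective. The scheme $z\ge0$, $z_1z_2\le t_k$ of Scholtes rejects every $\xi$ with $\xi_1\xi_2<0$. It rejects no $\xi<0$, because $\sqrt{t_k/(\xi_1\xi_2)}\,(|\xi_2|,|\xi_1|)$ is a KKT point. Selectivity thus asks for an improvement on this scheme in a single direction.

## 3 Selective Relaxations Have Re-Entrant Corners

Let $R\subset\mathbb R^2$ be closed, with tangent cone $T$ at $z\in R$. We call $z$ a *re-entrant corner* with *gap* $W$ if $W$ is a connected component of $\mathbb R^2\setminus T$ and is the interior of a sector. The two boundary rays of $W$ then belong to $T$.

For $\nabla f(0)<0$, the origin of (3) is a critical point in the topological sense [7]. One therefore expects that a relaxation can reject it only by means of a singularity. The next result identifies this singularity. It does not assume finite type.

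**Proposition 3.1** *Let a scheme be selective and satisfy GCQ, and let $K=\operatorname{cone}(u_1,u_2)$ be a sector with $u_1,u_2>0$. Then, for all large $k$, the set $R_k$ has a re-entrant corner $z^k$ whose gap contains $\operatorname{int}K$, and $z^k\to0$.*

**Proof:** Choose $\eta>0$ such that $-\eta$ is rejected, and let $v_1,v_2$ be the basis dual to $u_1,u_2$. Each $v_i$ is orthogonal to a positive vector, so its components have opposite signs and $-v_i$ is rejected. By GCQ, there is a $\rho>0$ such that, for all large $k$,

$$\eta,\ v_1,\ v_2\notin T_{R_k}(z)^\circ\qquad\text{for all }z\in R_k\text{ with }\|z\|\le\rho.\tag{4}$$

We push the triangle $\Delta:=\operatorname{conv}\{0,u_1,u_2\}$ towards the origin until $R_k$ stops it.

*Step 1: Choice of $z^k$.* Let $U$ be a closed ball around $0$ such that $U+[u_1,u_2]$ lies in the open positive quadrant. The set

$$A_k:=\{z\in U\mid (z+\operatorname{int}\Delta)\cap R_k=\emptyset\}$$

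is compact. By (R1), each $z\in U$ with $z>0$ lies in $A_k$ for large $k$. Hence, for large $k$, the function $\eta^Tz$ has a minimizer $z^k$ on $A_k$, and $\limsup_k\eta^Tz^k\le0$.

Let $\bar z$ be an accumulation point of $\{z^k\}$. By (R2), the open set $\bar z+\operatorname{int}\Delta$ contains no point of $L\setminus\{0\}$, and hence no point of $L$. It is connected and meets the open positive quadrant, whose boundary is $L$. It therefore lies in that quadrant, so $\bar z\ge0$. Together with $\eta^T\bar z\le0$, this gives $\bar z=0$. Thus $z^k\to0$.

*Step 2: For large $k$,*

$$(z^k+\Delta)\cap R_k=\{z^k\}.\tag{5}$$

By (R1) and $\Delta\cap L=\{0\}$, the points of the left-hand side tend to $0$ uniformly. For large $k$, they have norm at most $\rho$ and do not lie on the edge $z^k+[u_1,u_2]$. Suppose that one of them is $z=z^k+su_2$ with $0<s<1$. Near $z$, the set $z^k+\operatorname{int}\Delta$ coincides with $\{z+w\mid v_1^Tw>0\}$. Hence $v_1\in T_{R_k}(z)^\circ$, contradicting (4). The third edge is excluded in the same way, so only $z^k$ remains. If the intersection were empty, then $z^k-s\eta\in A_k$ for small $s>0$, contradicting minimality.

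*Step 3: The angle.* Fix a large $k$ and put $T:=T_{R_k}(z^k)$. This cone does not meet $\operatorname{int}K$. Let $W$ be the component of $\mathbb R^2\setminus T$ that contains $\operatorname{int}K$, and suppose that its opening angle is at least $\pi$. Then there is a $v\neq0$ with

$$\operatorname{int}K\subset\{w\mid v^Tw>0\}\subset W .$$

In particular, $v\in T^\circ$, and $v=(v^Tu_1)v_1+(v^Tu_2)v_2$ has nonnegative coefficients. By (4), both coefficients are positive, and $v$ is not a positive multiple of $\eta$. The vector $y:=v/\|v\|-\eta/\|\eta\|$ therefore satisfies $v^Ty>0>\eta^Ty$.

By minimality, $z^k+sy\notin A_k$ for $s>0$. So there are $s_l\downarrow0$ and $w^l\in\Delta$ with $z^k+s_ly+w^l\in R_k$. From (5) we get $w^l\to0$. The vectors $s_ly+w^l$ are nonzero and lie in $\operatorname{cone}(y,u_1,u_2)$, where $v^Tw\ge\alpha\|w\|$ for some $\alpha>0$. Normalizing them and passing to a subsequence gives a $w\in T$ with $v^Tw>0$. This contradicts $v\in T^\circ$. Hence $W$ is the interior of a sector. $\square$

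## 4 Relaxations of Finite Type

The following is our first main result.

**Theorem 4.1** *Let a scheme be of finite type, satisfy GCQ, and be selective. Let $\varepsilon_k>0$ be arbitrary.*

*(a) Let $f\in C^1(\mathbb R^2)$. For problem (3) with at least one of the objectives $f$ and $-f$, the origin is an accumulation point of $\varepsilon_k$-stationary points of* NLP$_k$*. For $f(z)=z_2-z_1$, this accumulation point is not C-stationary.*

*Suppose, in addition, that the scheme is solid.*

*(b) Let $x^*$ be a feasible point of any MPEC (1). Assume that $x^*$ satisfies MPEC-LICQ and is a strict local minimizer of the tightened NLP. Then, for all large $k$, there are $\varepsilon_k$-stationary points $x^k$ of* NLP$_k$ *with $x^k\to x^*$.*

*(c) Consider (3) with $f\in C^1(\mathbb R^2)$ and $\partial_1f(0)\,\partial_2f(0)<0$. There are $\bar\tau_k>0$ such that, for any choice of $\tau_k\in(0,\bar\tau_k]$ and all large $k$, the barrier problem of* NLP$_k$ *with parameter $\tau_k$ has a local minimizer, and these minimizers converge to the origin, which is not C-stationary.*

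Part (b) places no condition on the biactive multipliers. If there are $n$ active functions, then $x^*$ is an isolated feasible point of the tightened NLP, and the conclusion holds for every objective.

The proof needs three local results. In these we drop the index $k$. The first one produces stationary points inside a sector.

**Lemma 4.2** *Let $D\ge0$ be continuous and $F$ be $C^1$ near $z\in\mathbb R^2$, and let $\zeta:=\nabla F(z)$ be positive on a sector $K$. Assume one of the following.*

*(i) $D(z+w)=\Pi(w)+o(\|w\|^\kappa)$, where $\Pi$ is continuous, positively homogeneous of degree $\kappa>0$, zero on $\partial K$, and not identically zero on $K$.*

*(ii) $D(z+w)=0$ for all small $w\in\partial K$, and $D(z+w)>0$ for some arbitrarily small $w\in K$.*

*Then, for all small $\tau>0$, the function $De^{-F/\tau}$ has an unconstrained local maximizer $z_\tau$ with $D(z_\tau)>0$, and $z_\tau\to z$ as $\tau\downarrow0$.*

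**Proof:** We may assume $F(z)=0$. Put $K_\rho:=\{w\in K\mid\|w\|\le\rho\}$.

(i) The function $E(w):=\Pi(w)e^{-\zeta^Tw}$ is positive somewhere in $K$, vanishes on $\partial K$, and tends to zero at infinity in $K$. Fix $\rho$ so large that $\max_{K_\rho}E>\max_{\partial K_\rho}E$. The functions

$$w\mapsto\tau^{-\kappa}D(z+\tau w)e^{-F(z+\tau w)/\tau}$$

converge to $E$ uniformly on $K_\rho$. For small $\tau$, their maximum over $K_\rho$ is therefore positive and attained at an interior point $w_\tau$. Take $z_\tau:=z+\tau w_\tau$.

(ii) Fix $\rho,\alpha>0$ such that $F(z+w)\ge\alpha\|w\|$ on $K_\rho$ and $D(z+w)=0$ on $K_\rho\cap\partial K$. Let $z_\tau$ maximize $De^{-F/\tau}$ on $z+K_\rho$. Then $D(z_\tau)>0$, so $z_\tau\notin z+\partial K$. For every $z'\in z+K_\rho$ with $D(z')>0$,

$$\alpha\|z_\tau-z\|\le F(z_\tau)\le F(z')+\tau\log\frac{\max_{z+K_\rho}D}{D(z')}.$$

Letting $\tau\downarrow0$ and then $z'\to z$ gives $z_\tau\to z$. Hence $z_\tau$ is an interior point for small $\tau$. $\square$

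Now let $R=\{c\le0\}$, let $z\in R$, and put $T:=T_R(z)$. We call $z$ a *trap* for $F$ if, for all small $\tau>0$, the function $F-\tau\sum_j\log(-c_j)$ has a local minimizer $z_\tau$ on $\{c<0\}$, with $z_\tau\to z$. This is exactly the conclusion of Lemma 4.2 for

$$D_c:=\prod_j\max\{-c_j,0\}.$$

Let $\Xi(z)$ be the set of all $\xi\in\mathbb R^2$ such that, for every $\varepsilon>0$, the problem $\min\{\xi^Tz'\mid c(z')\le0\}$ has an $\varepsilon$-stationary point within distance $\varepsilon$ of $z$. This set is closed. It contains $\xi$ whenever $z$ is a trap for the linear function with gradient $\xi$.

**Lemma 4.3** *Let $\{c<0\}$ be dense in $R$, and let $w\neq 0$ span a ray that is isolated among the rays of $T$. Then $z$ is a trap for every $C^1$ function $F$ with $\nabla F(z)^Tw>0$.*

**Proof:** Choose a sector $K$ such that $w\in\operatorname{int}K$, $K\cap T=\mathbb R_+w$, and $\nabla F(z)$ is positive on $K$. The edges of $K$ are not tangent, so the points of $z+\partial K$ near $z$, other than $z$, are infeasible. Also $D_c(z)=0$, since $T\ne\mathbb R^2$. On the other hand, $z+\operatorname{int}K$ contains feasible points arbitrarily close to $z$, and by density also strictly feasible ones. Hence Lemma 4.2 (ii) applies to $D_c$. $\square$

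The next proposition contains the mechanism behind the trade-off. A homogeneous polynomial that vanishes on an edge of a corner must also vanish on the opposite ray. This creates additional sectors to which Lemma 4.2 applies.

**Proposition 4.4** *Let $z$ be a re-entrant corner of $R$ with gap $W=\operatorname{int}\operatorname{cone}(w_1,w_2)$, and let every active constraint satisfy (2) at $z$. Then*

*(a) $\Xi(z)\cup(-\Xi(z))=\mathbb R^2$.*

*If $\{c<0\}$ is dense in $R$, then moreover*

*(b) $z$ is a trap for every $C^1$ function $F$ with $(\nabla F(z)^Tw_1)(\nabla F(z)^Tw_2)<0$;*

*(c) $\Xi(z)=\mathbb R^2$.*

**Proof:** Let $J$ be the active index set, and let $P_j$ $(j\in J)$ be the polynomials from (2). Each $P_j$ vanishes on at most finitely many rays. From (2) we obtain

$$w\in T\ \Longrightarrow\ P_j(w)\le0\ \ \forall j\in J,\qquad\qquad P_j(w)<0\ \ \forall j\in J\ \Longrightarrow\ w\in\operatorname{int}T.\tag{6}$$

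Choose $\bar w\in W$ at which no $P_j$ vanishes. By (6), there is an $l\in J$ such that $P:=P_l$ satisfies $P(\bar w)>0$, while $P(w_1)\le0$ and $P(w_2)\le0$. So $P$ has zeros $u_1\in[w_1,\bar w)$ and $u_2\in(\bar w,w_2]$. They are linearly independent, and $\bar w\in\operatorname{cone}(u_1,u_2)$.

We use the following observation repeatedly.

$(*)$ *Let $P$ vanish on the boundary of a sector $K$, and let $\zeta$ be positive on $K$. If $P$ takes a negative value in $K$, then $\zeta\in\Xi(z)$. If it takes a positive value in $K$, then $-\zeta\in\Xi(z)$.*

To see this, apply Lemma 4.2 (i) to the linear function with gradient $\zeta$ and to $D=\max\{-c_l,0\}$ or $D=\max\{c_l,0\}$, respectively. At the maximizer, $\tau\nabla c_l(z_\tau)/c_l(z_\tau)=\zeta$. Put $\lambda_l:=\tau/|c_l(z_\tau)|$ and set all other multipliers to zero. Then the gradient equation holds exactly for $\zeta$ or $-\zeta$, respectively. The complementarity residual is $\tau$, and the constraint violation tends to zero since $z_\tau\to z$. This proves $(*)$.

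(a) If $\xi^Tu_1\neq0$ and $\xi^Tu_2\ne0$, then $\xi$ is positive on one of the four sectors $\operatorname{cone}(\pm u_1,\pm u_2)$. The polynomial $P$ vanishes on the boundary of this sector but not on all of it. By $(*)$, one of $\pm\xi$ lies in $\Xi(z)$. The remaining $\xi$ are covered by closedness.

(b) Assume without loss of generality that $\nabla F(z)^Tw_2>0>\nabla F(z)^Tw_1$. Then $\nabla F(z)$ is positive on $K:=\operatorname{cone}(w_2,-w_1)$. The leading term of $D_c$ at $z$ is

$$\Pi=\prod_{j\notin J}|c_j(z)|\cdot\prod_{j\in J}\max\{-P_j,0\}.$$

Since $w_1$ and $w_2$ are boundary points of $T$, (6) shows that each is a zero of some $P_j$. Then $-w_1$ is such a zero as well, so $\Pi$ vanishes on $\partial K$. If $\Pi$ is not identically zero on $K$, Lemma 4.2 (i) gives the assertion.

Otherwise, consider a direction close to $w_2$ but not on its ray. It lies in $W$ or in $\operatorname{int}K$. In the second case, $\Pi$ vanishes there although no $P_j$ does, so some $P_j$ is positive. In both cases the direction is not in $T$. Thus $w_2$ spans an isolated ray of $T$, and Lemma 4.3 applies.

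(c) By closedness, it suffices to treat vectors $\xi$ that are not orthogonal to $w_1$, to $w_2$, or to any nonzero zero of $P$. We distinguish four cases.

*Case 1:* $\xi^Tw_1$ and $\xi^Tw_2$ have opposite signs. Then (b) applies.

*Case 2:* Both are negative. Apply $(*)$ to $K=\operatorname{cone}(u_1,u_2)$ and $\zeta=-\xi$, using $P(\bar w)>0$.

*Case 3:* Both are positive and $P$ has even degree. Apply $(*)$ to $K=-\operatorname{cone}(u_1,u_2)$ and $\zeta=-\xi$, using $P(-\bar w)>0$.

*Case 4:* Both are positive and $P$ has odd degree. Choose $y\perp\xi$ with $P(y)>0$, and put $Q(s):=P(\bar w+sy)$. Then $Q(0)>0$, and $Q(s)\to+\infty$ as $s\to+\infty$. The line $\bar w+\mathbb Ry$ meets one boundary ray of $W$, say that of $w_2$, at a parameter $s_2>0$. If $Q$ takes a negative value on $(0,\infty)$, it does so between two zeros. The corresponding points span a sector to which $(*)$ applies with $\zeta=\xi$. If not, then the polynomial $Q$ is positive in a punctured neighborhood of $s_2$. By (6), $w_2$ then spans an isolated ray of $T$, and Lemma 4.3 applies.

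In every case $\xi\in\Xi(z)$. $\square$

**Proof of Theorem 4.1:** Let $z^k\to0$ be corners as in Proposition 3.1. The choice of the sector $K$ matters only in (c). Below, $\Xi(z^k)$ refers to the system $c^k\le0$.

(a) By Proposition 4.4 (a), one of $\pm\nabla f(z^k)$ lies in $\Xi(z^k)$, and one of the two signs occurs for infinitely many $k$. For these $k$, continuity of $\nabla f$ gives $\varepsilon_k$-stationary points within distance $1/k$ of $z^k$.

(b) By MPEC-LICQ, there are local $C^1$ coordinates $x=\Psi(u,y)$, with $x^*=\Psi(0,0)$, such that $u=(u_i)_{i\in I_{00}}$ consists of the pairs $u_i=(G_i(x),H_i(x))$ and the other active functions are components of $y$. Put $u^k:=(z^k,\dots,z^k)$ and fix a small $\rho>0$. Minimize $f(\Psi(u^k,y))$ over $\|y\|\le\rho$, subject to all constraints of NLP$_k$ except those of the pairs in $I_{00}$.

By (R2), the point $y=0$ is feasible for large $k$, so a global minimizer $y^k$ exists. Let $\bar y$ be an accumulation point of $\{y^k\}$. Since $\rho$ is small, those $G_i$ and $H_i$ that are positive at $x^*$ remain positive. Hence (R1) shows that $\Psi(0,\bar y)$ is feasible for the tightened NLP. Its objective value is at most $f(x^*)$, so $\bar y=0$. Thus $y^k\to0$, and the ball constraint is eventually inactive.

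Fix a large $k$ and let $\varepsilon>0$. By the first fact in Section 2.1, this problem, without the ball constraint, has an $\varepsilon$-stationary point $\tilde y$ with $\|\tilde y-y^k\|\le\varepsilon$. Fix its multipliers, and let $\ell(u,y)$ be the corresponding Lagrangian, now regarded as a function of $u$ as well. Put $\xi_i:=\nabla_{u_i}\ell(u^k,\tilde y)$.

By Proposition 4.4 (c), there are points $\tilde u_i$, arbitrarily close to $z^k$, that are $\varepsilon$-stationary for $\min\{\xi_i^Tz\mid c^k(z)\le0\}$ with multipliers $\lambda_{ij}$. In our coordinates, the Lagrangian of NLP$_k$ is

$$\ell(u,y)+\sum_{i\in I_{00}}\sum_j\lambda_{ij}c_j^k(u_i).$$

The multipliers in $\ell$ are fixed. By continuity, $(\tilde u,\tilde y)$ is therefore $2\varepsilon$-stationary once $\tilde u$ is close enough to $u^k$. Returning to the variable $x$ changes the gradient residual by a bounded factor and leaves the other residuals unchanged. For sufficiently small $\varepsilon$, the point $x^k:=\Psi(\tilde u,\tilde y)$ is $\varepsilon_k$-stationary and within distance $1/k$ of $\Psi(u^k,y^k)$. Hence $x^k\to x^*$.

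(c) Since the components of $\nabla f(0)$ have opposite signs, we can choose $u_1,u_2>0$ with $\nabla f(0)^Tu_1<0<\nabla f(0)^Tu_2$. Use $K=\operatorname{cone}(u_1,u_2)$ in Proposition 3.1. For large $k$, the linear form $w\mapsto\nabla f(z^k)^Tw$ takes both signs on the gap of $z^k$, so it has opposite signs on the two boundary rays. By Proposition 4.4 (b), $z^k$ is a trap for $f$. Choose $\bar\tau_k$ such that, for all $\tau\le\bar\tau_k$, the local minimizer exists and is within distance $1/k$ of $z^k$. $\square$

**Example 4.5** The scheme $z\ge-(t_k,t_k)$, $(z_1-t_k)(z_2-t_k)\le0$ of Kadrani et al. is polynomial and solid. It satisfies GCQ, since $T^\circ=\{0\}$ at $(t_k,t_k)$ and the active gradients are linearly independent elsewhere. It is selective, because limits of its KKT points are M-stationary under MPEC-LICQ [8].

Take $f(z)=(z_1-1)^2+(z_2+1)^2$. The only C-stationary point of (3) is the solution $(1,0)$. By Theorem 4.1 (c), there are nevertheless barrier minimizers converging to the origin. The same happens on this problem for every solid, selective analytic scheme that satisfies GCQ. These points are true local minimizers of the barrier problem, so no necessary local optimality condition for that problem, of any order, excludes them.

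The scheme of Scholtes shows that selectivity cannot be dropped from Theorem 4.1. Indeed, by [11, Theorem 3.2], limits of its $\varepsilon_k$-stationary points are C-stationary if $\varepsilon_k=o(t_k)$ and MPEC-MFCQ holds at the limit. The next example shows that GCQ cannot be dropped either.

**Example 4.6** The scheme $z\ge0$, $(z_1z_2-t_k)^3\le0$ is polynomial and solid. The gradient of the last constraint vanishes wherever that constraint is active. Hence every $\xi$ with a negative component is rejected, and the scheme is selective.

Consider a convergent sequence of $\varepsilon_k$-stationary points with $\varepsilon_k=o(t_k^3)$. Replace each multiplier $\delta_i$ of the last constraint by $3\delta_i(G_iH_i-t_k)^2$. This shows that, for large $k$, the points are $\varepsilon_k^{1/3}$-stationary for the scheme of Scholtes. Their limit is therefore C-stationary under MPEC-MFCQ.

## 5 Homogeneous Descriptions of the L-Shaped Relaxation

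It remains to examine the assumption of finite type. Let $\varphi:\mathbb R^2\to\mathbb R$ be a $C^1$ function such that $\varphi(a,b)$ has the same sign as $\min\{a,b\}$. Denote by NLP$^\varphi(t)$ the problem of minimizing $f$ subject to $g\le0$, $h=0$ and

$$G_i(x)\ge0,\quad H_i(x)\ge0,\quad\varphi(G_i(x)-t,H_i(x)-t)\le0\qquad(i=1,\dots,q).\tag{7}$$

Its feasible set does not depend on $\varphi$. Kanzow and Schwartz use the function $\varphi^{KS}$ that equals $ab$ for $a+b\ge0$ and $-\frac12(a^2+b^2)$ otherwise. They proved the following result; see [9] and [11, Theorem 7.1].

**Theorem 5.1** *Suppose that $t_k\downarrow0$ and that KKT points $x^k$ of* NLP$^{\varphi^{KS}}(t_k)$ *converge to a point $x^*$ satisfying MPEC-CPLD. Then $x^*$ is M-stationary.*

The function $\varphi^{KS}$ violates (2) at the origin, so Theorem 4.1 does not cover it. It has traps nonetheless, for a reason shared by other homogeneous functions.

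**Proposition 5.2** *Let $\varphi$ be as above, positively homogeneous of degree $\kappa>1$, and such that $\partial_a\varphi(0,1)>0$. Consider (3) with $f(z)=z_2-\theta z_1$. If $\theta$ is sufficiently large, then $(t,t)$ is a trap of* NLP$^\varphi(t)$ *for every $t>0$.*

**Proof:** Substitute $z=(t,t)+\tau(-\alpha/\theta,\beta)$, where $(\alpha,\beta)$ ranges over a compact neighborhood $V\subset(0,\infty)^2$ of $(1,\kappa-1)$. For small $\tau$ these points are strictly feasible, and minimizing the barrier function amounts to maximizing

$$\frac{z_1z_2}{t^2}\cdot\theta\,|\varphi(-\alpha/\theta,\beta)|\,e^{-\alpha-\beta}.$$

As $\theta\to\infty$, the expression without its first factor converges uniformly on $V$ to $\partial_a\varphi(0,1)\,\alpha\beta^{\kappa-1}e^{-\alpha-\beta}$. The unique maximizer of this limit is $(1,\kappa-1)$. For large $\theta$, the maximum over $V$ therefore exceeds the maximum over $\partial V$. For fixed $\theta$ and $t$, the first factor tends to $1$ uniformly as $\tau\downarrow0$. So there is an interior maximizer for all small $\tau$. $\square$

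## 6 A Description with Both Convergence Properties

The preceding results suggest looking for a function that is neither of finite type nor homogeneous. For $w=(a,b)$, put

$$r:=\sqrt{a^2+b^2},\qquad\psi:=a+b-r,\qquad \varphi:=\psi^3+r^4\psi.\tag{8}$$

Up to sign, $\psi$ is the Fischer–Burmeister function [5], and it has the sign of $\min\{a,b\}$. The term $\psi^3$ has the gradient directions of $\psi$, but its gradient vanishes on all of $L$. The term $r^4\psi$ restores a nonzero gradient on $L\setminus\{0\}$ and is too small to change the limiting directions. Until Remark 6.5, $\varphi$ denotes the function (8).

**Lemma 6.1** *Put $\sigma:=3\psi^2+r^4$.*

*(a) The function $\varphi$ is $C^2$, is analytic outside the origin, and has the sign of $\min\{a,b\}$. For $a,b\ge0$, we have $\nabla\varphi(a,0)=(0,a^4)$ and $\nabla\varphi(0,b)=(b^4,0)$.*

*(b) For $w\ne0$, we have $\nabla\psi\ge0$, $\ \sqrt2-1\le\|\nabla\psi\|\le\sqrt2+1$, and*

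$$\nabla\varphi=\sigma(\nabla\psi+e)\quad\text{with}\quad\|e\|\le\min\{2r,\ 4|\psi|/r\}.$$

*(c) $\sigma|\psi|\le3|\varphi|$ and $\psi\le\min\{a,b\}$.*

**Proof:** The two summands of $\varphi$ are analytic outside the origin and positively homogeneous of degrees $3$ and $5$. Hence they are $C^2$, with zero gradient at the origin. For $w\neq0$, we have $\nabla\psi=(1,1)-w/r$ and $\nabla\varphi=\sigma\nabla\psi+4\psi r^2w$. Thus $\|e\|=4|\psi|r^3/\sigma$, and the two bounds follow from $\sigma\ge2|\psi|r^2$ and $\sigma\ge r^4$. The other statements follow from these formulas, from $\varphi=\psi(\psi^2+r^4)$, and from $r\ge\max\{a,b\}$. $\square$

At $w=0$ we set $\nabla\psi:=(1,1)$ and $e:=0$, so that the formula for $\nabla\varphi$ remains valid. By (b), $e(w^k)\to0$ whenever $w^k$ converges to a point of $L$.

For exact solutions, the new description changes nothing.

**Theorem 6.2** *The problems* NLP$^\varphi(t)$ *and* NLP$^{\varphi^{KS}}(t)$ *have the same feasible set and the same KKT points, and they satisfy GCQ at the same points. In particular, if $t_k\downarrow0$ and KKT points of* NLP$^\varphi(t_k)$ *converge to a point $x^*$ satisfying MPEC-CPLD, then $x^*$ is M-stationary.*

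**Proof:** The two functions have the same sign everywhere. By Lemma 6.1 (a), their gradients are positive multiples of each other on $L\setminus\{0\}$, and both gradients vanish at the origin. So the active gradients generate the same cone at every feasible point. The last assertion follows from Theorem 5.1. $\square$

The resulting scheme is therefore selective. It is solid, and it satisfies GCQ by the argument in Example 4.5. It thus meets every assumption of Theorem 4.1, except that (2) fails at the single point $(t_k,t_k)$. This is enough to avoid the trade-off.

**Theorem 6.3** *Let $t_k\downarrow0$ and $0<\varepsilon_k=o(t_k)$. Let $x^k$ be $\varepsilon_k$-stationary for* NLP$^\varphi(t_k)$*, with multipliers $\gamma_i^k,\nu_i^k,\delta_i^k$ for the three constraints in (7). Suppose that $x^k\to x^*$ and that MPEC-MFCQ holds at $x^*$. Then $x^*$ is C-stationary. If, in addition, $\varepsilon_k^2\delta_i^k\to0$ for all $i\in I_{00}$, then $x^*$ is M-stationary.*

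**Proof:** Passing to the limit in the constraints shows that $x^*$ is feasible for (1). Put $w_i^k:=(G_i(x^k)-t_k,H_i(x^k)-t_k)$ and

$$\hat\delta_i^k:=\delta_i^k\sigma(w_i^k),\qquad v_i^k:=\nabla\psi(w_i^k)+e(w_i^k),\qquad\pi_i^k:=(\gamma_i^k,\nu_i^k)-\hat\delta_i^kv_i^k .$$

With all gradients evaluated at $x^k$, we have

$$\nabla f+\sum_i\lambda_i^k\nabla g_i+\sum_i\mu_i^k\nabla h_i-\sum_i\big(\pi_{i,1}^k\nabla G_i+\pi_{i,2}^k\nabla H_i\big)\to0.\tag{9}$$

Lemma 6.1 gives $e(w_i^k)\to0$, $\ \|v_i^k\|\asymp1$ for large $k$, and $|\hat\delta_i^k\psi(w_i^k)|\le3\varepsilon_k$. After passing to a subsequence, each index $i$ falls under one of the following cases for all $k$.

*Case 1:* $\min\{G_i(x^k),H_i(x^k)\}<t_k/2$. Then $\psi(w_i^k)\le-t_k/2$ by Lemma 6.1 (c). Hence $|\hat\delta_i^k|\le6\varepsilon_k/t_k\to0$, and $\pi_i^k=(\gamma_i^k,\nu_i^k)+o(1)$.

*Case 2:* $\min\{G_i(x^k),H_i(x^k)\}\ge t_k/2$. Then $|\gamma_i^k|,|\nu_i^k|\le2\varepsilon_k/t_k\to0$. Hence $\pi_i^k=-\hat\delta_i^kv_i^k+o(1)$, and $|\hat\delta_i^k|=O(1+\|\pi_i^k\|)$.

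Let $\Lambda_i\subset\mathbb R^2$ be the closed cone $\{\pi_1\pi_2\ge0\}$ for $i\in I_{00}$, the line $\{\pi_1=0\}$ for $i\in I_{+0}$, and the line $\{\pi_2=0\}$ for $i\in I_{0+}$. We claim that

$$\operatorname{dist}(\pi_i^k,\Lambda_i)=o(1+\|\pi_i^k\|).\tag{10}$$

In Case 1, this follows from $\gamma_i^k,\nu_i^k\ge-\varepsilon_k$ and $|\gamma_i^kG_i(x^k)|,|\nu_i^kH_i(x^k)|\le\varepsilon_k$. In Case 2, the vector $\nabla\psi(w_i^k)$ is nonnegative, tends to $(0,1)$ for $i\in I_{+0}$, and tends to $(1,0)$ for $i\in I_{0+}$. So $\operatorname{dist}(v_i^k,\Lambda_i)\to0$, and (10) follows because $\Lambda_i=-\Lambda_i$.

Moreover, $\lambda_i^k\ge-\varepsilon_k$ for all $i$, and $\lambda_i^k\to0$ for $i\notin I_g$. Suppose that $(\lambda^k,\mu^k,\pi^k)$ is unbounded. Dividing (9) by its norm and using (10), we obtain along a subsequence a nontrivial vanishing combination that contradicts MPEC-MFCQ. We may therefore assume that $(\lambda^k,\mu^k,\pi^k)\to(\lambda^*,\mu^*,\pi^*)$. By (10), $\pi_i^*\in\Lambda_i$ for all $i$, so $x^*$ is C-stationary.

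Now suppose that $x^*$ is not M-stationary. Then $\pi_i^*<0$ for some $i\in I_{00}$, and this index falls under Case 2. The sequence $|\hat\delta_i^k|$ is bounded and eventually bounded away from zero, and $\hat\delta_i^k\ge-\varepsilon_k\sigma(w_i^k)\to0$. Along a subsequence, therefore, $\hat\delta_i^k\to\hat\delta>0$, $\ r_k:=\|w_i^k\|>0$, and $w_i^k/r_k\to\omega$.

It follows that $\nabla\psi(\omega)=-\pi_i^*/\hat\delta>0$. So $\omega$ is neither $(1,0)$ nor $(0,1)$, which means $\psi(\omega)\ne0$. Since $r_k\to0$, we conclude that

$$|\psi(w_i^k)|\asymp r_k,\qquad\delta_i^k\asymp r_k^{-2},\qquad|\delta_i^k\varphi(w_i^k)|\asymp r_k.\tag{11}$$

The last quantity is at most $\varepsilon_k$. Hence $r_k=O(\varepsilon_k)$, and $\varepsilon_k^2\delta_i^k$ does not tend to zero. $\square$

The traps of Theorem 4.1 (c) and Proposition 5.2 disappear as well. For barrier minimizers we even recover M-stationarity. The use of negative curvature to exclude a pair of negative multipliers goes back to Fukushima and Pang [6] and Scholtes [14].

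**Theorem 6.4** *Let the data of (1) be $C^2$, let $t_k\downarrow0$, and let $0<\tau_k=o(t_k)$. Let $x^k$ be a local minimizer of the barrier problem of* NLP$^\varphi(t_k)$ *with parameter $\tau_k$. If $x^k\to x^*$ and MPEC-LICQ holds at $x^*$, then $x^*$ is M-stationary.*

**Proof:** For large $k$, the gradients $\nabla h_j(x^k)$ are linearly independent. So $x^k$ is $\tau_k$-stationary with $|\delta_j^k\varphi(w_j^k)|=\tau_k$ for all $j$, and the preceding proof applies. Assume that $x^*$ is not M-stationary. Take the index $i$, the subsequence and the direction $\omega$ found there. By (11) and strict feasibility, $r_k\asymp\tau_k$ and $\psi(\omega)<0$.

Put $z_j^k:=(G_j(x^k),H_j(x^k))$ and

$$B_k(z):=-\tau_k\big[\log z_1+\log z_2+\log\big(-\varphi(z_1-t_k,z_2-t_k)\big)\big].$$

Then $\nabla B_k(z_j^k)=-\pi_j^k$. For every $d$ orthogonal to all $\nabla h_j(x^k)$, the second-order necessary condition reads

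$$0\le d^TS_kd+\tau_k\sum_j\Big(\frac{\nabla g_j(x^k)^Td}{g_j(x^k)}\Big)^2+\sum_ju_j^T\nabla^2B_k(z_j^k)u_j.\tag{12}$$

Here $u_j:=(\nabla G_j(x^k)^Td,\nabla H_j(x^k)^Td)$, and $S_k$ is the Hessian at $x^k$ of

$$f+\sum_j\lambda_j^kg_j+\sum_j\mu_j^kh_j-\sum_j(\pi_{j,1}^kG_j+\pi_{j,2}^kH_j).$$

The matrices $S_k$ are bounded, because these multipliers converge.

By MPEC-LICQ, there are bounded directions $d=d^k$ with two properties. First, $u_i$ is a unit vector orthogonal to $\nabla\psi(w_i^k)$. Second, $d$ is orthogonal to the gradients at $x^k$ of all active functions other than $G_i$ and $H_i$. The first two terms in (12) are then $O(1)$, and $u_j=0$ for $j\in I_{00}\setminus\{i\}$.

Let $j\in I_{+0}$. Only the first component of $u_j$ can be nonzero. By Lemma 6.1 (a), we can write $\varphi(a,b)=b\chi(a,b)$ near $(G_j(x^*),0)$, with $\chi$ smooth and positive. Hence $\partial_1^2B_k(z_j^k)=O(\tau_k)$, and the index $j$ contributes $O(\tau_k)$ to (12). The same holds for $j\in I_{0+}$.

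It remains to treat the index $i$. It falls under Case 2, so the first two logarithms in $B_k$ contribute at most $4\tau_k/t_k^2$. For the third, write

$$-\log(-\varphi)=-3\log(-\psi)-\log(1+r^4/\psi^2).$$

The function $r^4/\psi^2$ is smooth near $\omega$ and positively homogeneous of degree $2$. So the last summand has a bounded Hessian along $w_i^k$. Since $u_i\perp\nabla\psi(w_i^k)$ and $\nabla^2\psi=-(I-ww^T/r^2)/r$, we have

$$u_i^T\nabla^2\big[-\log(-\psi)\big](w_i^k)\,u_i=-\frac{1-(u_i^Tw_i^k/r_k)^2}{r_k\,|\psi(w_i^k)|}.$$

Every accumulation point of the vectors $u_i$ is orthogonal to $\nabla\psi(\omega)$, whereas $\nabla\psi(\omega)^T\omega=\psi(\omega)\ne0$. The numerator is therefore bounded away from zero. The denominator is of order $\tau_k^2$. Altogether, (12) yields

$$0\le O(1)+\frac{4\tau_k}{t_k^2}-\frac{\alpha}{\tau_k}$$

for some $\alpha>0$. Multiplying by $\tau_k$ and using $\tau_k=o(t_k)$ gives a contradiction. $\square$

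**Remark 6.5** Finite type cannot be replaced by infinite differentiability in Theorem 4.1. Put $A(s):=\exp(-(\log|s|)^2)$ with $A(0):=0$, and

$$\varphi_\infty:=\psi\,\big(A(\psi)+\exp(-r^{-2})\big),\qquad\varphi_\infty(0):=0.$$

All derivatives of $A$ vanish at $0$ faster than any power, $|\psi|\le3r$, and the derivatives of $\psi$ grow only polynomially in $1/r$. Hence $\varphi_\infty\in C^\infty(\mathbb R^2)$. The proof of Theorem 6.2 applies without change.

For $r>0$ and $|\psi|\le1$, we have $\nabla\varphi_\infty=\sigma(\nabla\psi+e)$ with

$$\sigma=A(\psi)(1-2\log|\psi|)+\exp(-r^{-2}),\qquad\|e\|=2|\psi|r^{-3}\exp(-r^{-2})/\sigma,$$

where the first term of $\sigma$ is zero for $\psi=0$. In particular, $\|e\|\le2|\psi|/r^3$. If $r^4<|\psi|\le1$, then also $\|e\|\le2r^{-3}\exp(16(\log r)^2-r^{-2})$. These two bounds show that $e(w^k)\to0$ whenever $w^k$ converges to a point of $L$.

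Finally, $\sigma|\psi|\le(1-2\log|\psi|)|\varphi_\infty|$ for $0<|\psi|\le1$. So $\hat\delta_i^k\to0$ in Case 1 of the proof of Theorem 6.3, provided that $\varepsilon_k=o(t_k/|\log t_k|)$. Under this condition and MPEC-MFCQ, the proof of C-stationarity carries over to $\varphi_\infty$.

## 7 Final Remarks

Among pairwise analytic relaxations that satisfy GCQ, the reversal observed in [11] cannot be avoided by a better formula. An exact guarantee of M-stationarity requires a re-entrant corner, and an analytic description of that corner creates approximate KKT points whose limits are not C-stationary. The corner itself does not force this loss. With the function (8), the L-shaped relaxation keeps its feasible set and its KKT points, and gains the inexact guarantee proved in [11] for the method of Scholtes, under the same assumptions.

Theorem 4.1 does not cover relaxations that couple different pairs or use auxiliary variables. It also asserts only that spurious points exist, not that a given solver finds them from a given starting point. We have not tested (8) numerically. Its gradient is small near the corner, so scaling may matter in an implementation.
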